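# Sharp Smoothness and Rate Bounds for Iterative Regularized Gauss-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a differentiable operator between Hilbert spaces such that $B=F'^*F'$ is Lipschitz with constant $C_0$, and let a zero $x^*$ of $F$ satisfy $x^*-u_0=B(x^*)v$ with $\|v\|\le\rho$. For twice differentiable $F$, exact data and small $\rho$, Kangro and Vaarmann proved that a damped inexact regularized Gauss-Newton method converges linearly with a factor of order $\sqrt\rho$. We prove the same when $F'$ is only Hölder continuous with exponent $1/2$ and constant $L$. Examples with constant $B$ show that no weaker modulus of continuity suffices, and that in this Hölder class no choice of parameters improves the order $\sqrt\rho$. For $C_0\le L^2$ and $L^2\rho\le1/120$, we also determine the best worst-case error reduction per step that a deterministic algorithm can achieve in infinite dimensions with $N$ evaluations of $F$ and $F'$. Up to absolute constants it is $C_0\rho+L\sqrt\rho\,N^{-1/4}$.

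**Key words:** nonlinear least squares, iterative regularization, Gauss-Newton type methods, Hölder continuous derivative, isometric embeddings, lower bounds.

## 1 Introduction

Parameter identification and the training of neural networks lead to equations

$$F(x)=0, \tag{1.1}$$

where $F$ acts between real Hilbert spaces $H_1$ and $H_2$, and $B(x)=F'(x)^*F'(x)$ need not have a bounded inverse. A standard method for such problems is the iteratively regularized Gauss-Newton method of Bakushinskii [1]. Its analysis usually assumes a source condition

$$x^*-u_0=B(x^*)^p\,v, \tag{1.2}$$

which links a solution $x^*$ with a test function $u_0$.

For $1/2\le p\le1$ and small $v$, Lipschitz continuity of $F'$ suffices for convergence [4, 8, 9, 10]. Nonsmooth operators have been treated under structural assumptions of tangential cone type, as in [5]. Kangro and Vaarmann [12] (see also [11]) take $p=1$ and allow damping and approximate inversion. They assume $\|F'\|\le K_1$, $\|F''\|\le K_2$ and a Lipschitz estimate for $B$ at $x^*$, and obtain a convergence factor of order $(K_1K_2\|v\|)^{1/2}$.

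This paper asks how much smoothness of $F$ is needed once $B$ is Lipschitz, and how far that factor can be improved. For exact data, Lipschitz $B$ and small $v$, the answers are as follows.

1. For $p=1$, a modulus of continuity $\omega$ of $F'$ guarantees local convergence of the method if and only if $\omega(t)=O(\sqrt t)$ as $t\to0$ (Theorems 1 and 2). For $p<1$, no modulus weaker than Lipschitz does (Proposition 1).
2. For $p=1$ and $\omega(t)=L\sqrt t$, the order $\|v\|^{1/2}$ is attained, and no choice of parameters improves it in the worst case (Theorems 1 and 3). For $\omega(t)=o(\sqrt t)$, which includes the setting of [12], the order improves locally to $\|v\|$.
3. For $p=1$ and $\omega(t)=L\sqrt t$, Theorem 4 gives the optimal factor among all deterministic algorithms, up to absolute constants, when the Lipschitz constant of $B$ is at most $L^2$. It also shows that smallness of $v$ cannot be dropped.

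The critical class occurs in applications. It contains, locally, the mean square fitting of networks with one hidden ReLU layer to inputs with a bounded, compactly supported density (Example 1). The Hölder exponent $1/2$ for ReLU feature maps was observed by Bietti and Mairal [3].

Our arguments view $B$ as the metric induced by $F$. The quadratic cancellation in Lemma 1 is akin to the commutator estimate of Conti, De Lellis and Székelyhidi [6]. De Lellis and Inauen [7] showed that a $C^{1,s}$ isometric immersion induces the Levi-Civita connection for $s>1/2$ and need not do so for $s<1/2$. Here we need an estimate at $s=1/2$ that depends neither on the dimension nor on a lower bound for $B$. The example in Theorem 3 uses Nash's idea of splitting rank-one terms off a metric [13].

The lower bounds in Theorem 4 use the resisting oracle technique of Nemirovsky and Yudin [14]. Yudin and Gasnikov [15] recently obtained lower bounds for Gauss-Newton type methods. Their bounds assume a Lipschitz derivative and concern residuals and stationarity, rather than the error under (1.2).

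## 2 Methods and Convergence Theorem

Put $M_k=B(x_k)+\alpha_kI$. The method of [12] is

$$x_{k+1}=x_k-\varepsilon_kD_k\left[F'(x_k)^*F(x_k)+\alpha_k(x_k-u_0)\right], \tag{2.1}$$

where $\alpha_k>0$, $0<\varepsilon_k\le1$ and

$$\|I-D_kM_k\|\le\mu_k,\qquad 1-\varepsilon_k(1-\mu_k)\le\nu. \tag{2.2}$$

In [12], $\nu=\|v\|$. With constants $L,\rho>0$ and $C_0\ge0$, we assume

$$\|F'(x)-F'(y)\|\le L\|x-y\|^{1/2}, \tag{2.3}$$

$$\|B(x)-B(y)\|\le C_0\|x-y\|, \tag{2.4}$$

$$F(x^*)=0,\qquad x^*-u_0=B(x^*)v,\qquad \|v\|\le\rho. \tag{2.5}$$

On a convex set, the bounds $\|F'\|\le K_1$ and $\|F''\|\le K_2$ imply (2.3) and (2.4) with $L^2=C_0=2K_1K_2$. Throughout,

$$K=4C_0+2L^2.$$

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We say that $F'$ has modulus $\omega$ if $\|F'(x)-F'(y)\|\le\omega(\|x-y\|)$.

Under (2.3) the Taylor remainder is only $O(\|h\|^{3/2})$. The part of it that enters the normal equation is nevertheless quadratic.

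**Lemma 1.** *Let (2.3) and (2.4) hold in the closed ball having the segment $[x,x+h]$ as a diameter. Then*

$$\left\|F'(x)^*\left[F(x+h)-F(x)-F'(x)h\right]\right\|\le K\|h\|^2.$$

*Proof.* Let $r=\|h\|>0$ and $U=\{y:\|y-h/2\|\le r/2\}$, so that $\|y\|\le r$ on $U$. For $y,z\in U$ put

$$u(y)=F'(x)^*[F(x+y)-F(x)-F'(x)y],\qquad S(y,z)=\langle u(y)-u(z),y-z\rangle.$$

For every $d\in H_1$,

$$2\langle u'(y)d,d\rangle=\langle (B(x+y)-B(x))d,d\rangle-\|(F'(x+y)-F'(x))d\|^2.$$

Integration along $[z,y]$ gives

$$-(C_0+L^2)\,r\|y-z\|^2\le 2S(y,z)\le C_0\,r\|y-z\|^2. \tag{2.6}$$

Take any $d$ with $\|d\|=r/2$ and let $y=h/2+d$. Since $u(0)=0$, expanding the right-hand side shows that

$$\langle u(h)-2u(h/2),d\rangle=\tfrac12S(h,0)+2S(y,h/2)-S(y,0)-S(y,h).$$

We have $\frac12\|h\|^2+2\|d\|^2=r^2$ and $\|y\|^2+\|y-h\|^2=r^2$. By (2.6) the right-hand side is at most $(C_0+L^2/2)r^3$. Hence

$$\|u(h)-2u(h/2)\|\le Kr^2/2.$$

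Apply this to $2^{-n}h$, multiply by $2^n$, and sum over $n\ge0$. Since $u'(0)=0$, we have $2^nu(2^{-n}h)\to0$, and so $\|u(h)\|\le Kr^2$. □

**Theorem 1.** *Assume (2.2) and (2.5). Let (2.3) and (2.4) hold in the ball $\|x-x^*\|\le\tau_0$, and let $x_0$ lie in this ball.*

*(a) If $q=\nu+(1+\nu)\left(2\sqrt{K\rho}+C_0\rho\right)<1$ and $\alpha_k=(K/\rho)^{1/2}q^k\tau_0$, then*

$$\|x_k-x^*\|\le q^k\tau_0,\qquad k=0,1,\dots \tag{2.7}$$

*(b) Suppose that $F'$ has a modulus $\omega(t)=o(\sqrt t)$ near $x^*$, and let $\nu+(1+\nu)C_0\rho<q<1$. Then there is $\kappa>0$ such that (2.7) holds with $\alpha_k=\kappa q^k\tau_0$ whenever $\tau_0$ is sufficiently small.*

*Proof.* Put $\tau_k=q^k\tau_0$ and suppose that $\|x_k-x^*\|\le\tau_k$. Let

$$T_k=\varepsilon_kD_kM_k,\qquad G_k=F'(x_k)^*F(x_k)-B(x_k)(x_k-x^*).$$

Then $\|I-T_k\|\le\nu$, and

$$x_{k+1}-x^*=(I-T_k)(x_k-x^*)-T_kM_k^{-1}\left[G_k+\alpha_kB(x_k)v+\alpha_k(B(x^*)-B(x_k))v\right].$$

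Since $\|M_k^{-1}B(x_k)\|\le1$ and $\|\alpha_kM_k^{-1}\|\le1$,

$$\|x_{k+1}-x^*\|\le\nu\tau_k+(1+\nu)\left(\|M_k^{-1}G_k\|+\alpha_k\rho+C_0\rho\tau_k\right). \tag{2.8}$$

Lemma 1 with $x=x_k$ and $h=x^*-x_k$ gives $\|M_k^{-1}G_k\|\le K\tau_k^2/\alpha_k$. In case (a) the right-hand side of (2.8) is therefore at most $q\tau_k$.

In case (b), the standard bound $\|M_k^{-1}F'(x_k)^*\|\le1/(2\sqrt{\alpha_k})$ gives

$$\|M_k^{-1}G_k\|+\alpha_k\rho\le\left(\frac{\omega(\tau_k)}{2\sqrt{\kappa\tau_k}}+\kappa\rho\right)\tau_k.$$

Choosing first $\kappa$ and then $\tau_0$ small makes the bracket arbitrarily small, uniformly in $k$. Both claims follow by induction. □

Under (2.3) alone, the standard bound used in (b) gives only a factor of order $\rho^{1/3}$. The square root in (a) comes from Lemma 1.

**Example 1.** Let the input $\zeta\in\mathbb R^d$ have a distribution $P$ with a bounded, compactly supported density. For weights $x=(s_i,w_i,\theta_i)_{i\le m}$ and a target $y\in L^2(P)$, put

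$$F(x)=\sum_{i=1}^m s_i\max\{0,\langle w_i,\zeta\rangle+\theta_i\}-y\in L^2(P).$$

Consider a ball on which all $\|w_i\|$ are bounded away from zero. There the gradient $J(x,\zeta)$ of the output with respect to $x$ is bounded. If $\|x-x'\|=\delta$, then $|J(x,\zeta)-J(x',\zeta)|=O(\delta)$ outside $m$ slabs of probability $O(\delta)$. Both this difference and its square therefore have integral $O(\delta)$. As $B=\int J\otimes J\,dP$, this gives (2.3) and (2.4).

The exponent $1/2$ cannot be raised. For $P$ uniform on $[-1,1]$ and $F(\theta)=\max\{0,\zeta+\theta\}$, one has $\|F'(\theta)-F'(\theta')\|^2=|\theta-\theta'|/2$ on $(-1,1)$.

## 3 Examples and Lower Bounds

The main examples are built from a plane curve shaped like a hairpin. Put $a=1/(2+\pi)$ and

$$c(t)=\begin{cases}(t,\,2a),& t\le a,\\ a\,\big(1+\sin(t/a-1),\ 1+\cos(t/a-1)\big),& a\le t\le1-a,\\ (1-t,\,0),& t\ge1-a.\end{cases}$$

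This curve is injective, $c(1)=0$, and

$$|c'(t)|=1,\qquad |c'(t)-c'(s)|\le\min\{2,\,6|t-s|\}. \tag{3.1}$$

In each example, termwise differentiation gives a norm continuous family of bounded operators, which is therefore the Fréchet derivative. In this section $D_k=M_k^{-1}$, while $\alpha_k>0$ and $\varepsilon_k\in(0,1]$ are **arbitrary**. They may even depend on $x^*$.

**Theorem 2.** *Let $\omega$ be a modulus with $\limsup_{t\to0}\omega(t)/\sqrt t=\infty$. There is an injective operator $F$ on $\ell^2$ such that $F'$ has modulus $\omega$, the operator $B$ is constant, compact and injective, and the following holds. For every $\rho>0$ there is $u_0$ satisfying (2.5) for which*

$$\liminf_{k\to\infty}\|x_k-x^*\|>0$$

*for all $x_0$ in an open dense set. If some $\varepsilon_k$ equals $1$, this holds for every $x_0$.*

*Proof.* Choose $r_n\downarrow0$ so that $\sum_n(r_n/\sigma_n^2)^2<\infty$, where $\sigma_n=\omega(r_n)/6$. For $x=(\xi_n)$ put

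$$F(x)=\big(\sigma_nr_n\,c(\xi_n/r_n)\big)_{n\ge1}.$$

Then $B=\operatorname{diag}(\sigma_n^2)$ and $x^*=(r_n)$. If $\|x-x'\|=\delta$, then (3.1) and concavity give

$$\|F'(x)-F'(x')\|\le\sup_n\omega(r_n)\min\{1,\delta/r_n\}\le\omega(\delta).$$

For large $m$, the test function $u_0=(r_1,\dots,r_m,0,\dots)$ satisfies (2.5).

The function $\varphi(t)=t-c'(t)\cdot c(t)$ is continuous, vanishes for $t\le a$, and equals $1$ for $t\ge1-a$. In particular it is bounded. For $n>m$, a step of (2.1) replaces $\xi_n$ by

$$(1-\varepsilon_k)\xi_n+\varepsilon_k\frac{\sigma_n^2}{\sigma_n^2+\alpha_k}\,r_n\,\varphi(\xi_n/r_n).$$

Each half-space $\{\xi_n<ar_n\}$ with $n>m$ is therefore invariant, and it has positive distance from $x^*$. The union of these half-spaces is open and contains all finitely supported sequences. If $\varepsilon_k=1$, then $x_{k+1}$ lies in this union whatever $x_k$ is, because $\sigma_n\to0$. □

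The gain of half a derivative is lost for every smaller source exponent.

**Proposition 1.** *Let $0<p<1$, and let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\to0$. There is an operator $F$ with a unique zero $x^*$ such that $B$ is Lipschitz, $F'$ has modulus $C\omega$ for some $C$, and the following holds. There are test functions satisfying (1.2) with arbitrarily small $\|v\|$ for which (2.1) fails to converge to $x^*$ from a dense set of initial points.*

*Proof.* Fix real functions $\psi,\chi$ with bounded first and second derivatives such that

$$\psi(1)=0,\qquad\psi'(1)=1,\qquad \psi'(0)=\chi'(0)=\chi'(1)=0,$$

and such that $\chi$ vanishes exactly at $1$. Let $\sigma_n=2^{-n}$ and $x_n^*=(\eta_n^*,r_n)=\sigma_n^2(\cos\theta_n,\sin\theta_n)$, where $\theta_n\in(0,1)$ is so small that $r_n/\sigma_n\le\omega(r_n)$. Let $F$ act on $\ell^2(\mathbb R^2)$ blockwise by

$$F_n(\eta,\xi)=\sigma_n\big((\eta-\eta_n^*)\cos\theta_n+r_n\psi(\xi/r_n)\sin\theta_n,\ \ r_n\chi(\xi/r_n)\sin\theta_n\big).$$

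Its only zero is $x^*=(x_n^*)$. We have $\|F_n'\|\le C\sigma_n$, and over a distance $\delta$ the derivative $F_n'$ changes by at most $C\min\{r_n,\delta\}/\sigma_n$. Hence $B$ is Lipschitz and $F'$ has modulus $C\omega$.

The vector $x_n^*$ is an eigenvector of the $n$-th block of $B(x^*)$, with eigenvalue $\sigma_n^2$. If $u_0$ consists of the first $m$ blocks of $x^*$, then (1.2) holds with $\|v\|^2=\sum_{n>m}\sigma_n^{4-4p}$, which tends to zero as $m\to\infty$.

Finally, $\partial_\xi F_n=0$ at $\xi=0$. For $n>m$ the iteration therefore preserves $\xi_n=0$, and it cannot converge to $x^*$ from a finitely supported point. □

We now return to the critical class and show that the square root in Theorem 1(a) is necessary.

**Theorem 3.** *Let $L^2\rho\le4$ and $q=L\sqrt\rho/50$. There are an injective operator $F$ satisfying (2.3) on the whole space, with $B$ constant, compact and injective, and a test function $u_0\ne x^*$ satisfying (2.5), such that*

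$$\|x_k-x^*\|\ge\tfrac13\,q^{k+1}\|x_0-x^*\|,\qquad k=0,1,\dots,$$

*for every $x_0$ on the segment $[x^*,u_0]$.*

*Proof.* Let $\bar e,e_0,e_1,\dots$ be an orthonormal basis of $H_1$. Put

$$\tau_j=q^j,\qquad\lambda_j=4\tau_j/\rho,\qquad B\bar e=\lambda_0\bar e,\qquad Be_j=\lambda_je_j.$$

For $j\ge1$ let $b_j=\bar e+e_{j-1}+e_j$ and $\beta_j^2=4q\lambda_j$. Since $q\le1/25$,

$$\sum_{j\ge1}\beta_j^2\langle b_j,h\rangle^2\le12q(1+q)\langle Bh,h\rangle\le\tfrac12\langle Bh,h\rangle.$$

Thus $B_0=B-\sum_j\beta_j^2\,b_j\otimes b_j\ge B/2$. Define

$$F(x)=\Big(B_0^{1/2}x,\ \big(\beta_j\tau_{j-1}[c(t_j)-c(0)]\big)_{j\ge1}\Big),\qquad t_j=\frac{\langle b_j,x\rangle}{\tau_{j-1}}.$$

This operator is injective and $F'^*F'=B$. Condition (2.5) holds with $x^*=0$, $u_0=4\bar e$ and $v=-\rho\bar e$.

Let $\|x-x'\|=\delta$. By (3.1) and $\beta_j^2=16q^2\tau_{j-1}/\rho$,

$$\|F'(x)-F'(x')\|^2\le\frac{48q^2}{\rho}\sum_{i\ge0}\min\Big\{4\tau_i,\frac{108\,\delta^2}{\tau_i}\Big\}\le\frac{48q^2}{\rho}\cdot\frac{8\sqrt{27}\,\delta}{1-q}\le L^2\delta.$$

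Here the sum was split into two geometric series at $\tau_i=\sqrt{27}\,\delta$. This proves (2.3).

To follow the iteration, put

$$\gamma(t)=t-c'(t)\cdot(c(t)-c(0))=\int_0^t\big(1-c'(t)\cdot c'(s)\big)\,ds.$$

Then $\gamma\ge0$ on $[0,\infty)$ and $\gamma=1$ on $[1,\infty)$. We have $F'(x)^*F(x)=Bx-4\sum_j\lambda_j\tau_j\gamma(t_j)b_j$. With $t_j$ evaluated at $x_k$, it follows that

$$x_{k+1}=(1-\varepsilon_k)x_k+\varepsilon_k\bar x_k,\qquad \bar x_k=4(B+\alpha_kI)^{-1}\Big[\alpha_k\bar e+\sum_{j\ge1}\lambda_j\tau_j\gamma(t_j)b_j\Big].$$

By induction, all coordinates of $x_k$ and $\bar x_k$ are nonnegative.

Write $l_j(x)=\langle\bar e+e_j,x\rangle$. If $l_{j-1}(x_k)\ge\tau_{j-1}$, then $t_j\ge1$, and so

$$l_j(\bar x_k)\ge\frac{4\alpha_k}{\lambda_0+\alpha_k}+\frac{4\lambda_j\tau_j}{\lambda_j+\alpha_k}\ge\frac{4\alpha_k\tau_j}{\lambda_j+\alpha_k}+\frac{4\lambda_j\tau_j}{\lambda_j+\alpha_k}=4\tau_j. \tag{3.2}$$

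Suppose that $l_{j-1}(x_k)\ge2\tau_{j-1}$. Let $k'>k$ be the first index with $\prod_{i=k}^{k'-1}(1-\varepsilon_i)<1/2$, and put $k'=\infty$ if there is none. Then $l_{j-1}(x_i)\ge\tau_{j-1}$ for $k\le i<k'$. If $k'$ is finite, $x_{k'}$ is a convex combination of $x_k,\bar x_k,\dots,\bar x_{k'-1}$ in which $x_k$ has weight less than $1/2$. By (3.2), $l_j(x_{k'})\ge2\tau_j$, and the argument can be repeated from $k'$.

Now let $x_0=t\bar e$ with $0<t\le4$, and let $m\ge0$ be the least index with $2\tau_m\le t$. Then $l_m(x_0)\ge2\tau_m\ge qt$. Each repetition above takes at least one step, so for every $k$ there is $j\le m+k$ with $l_j(x_k)\ge\tau_j$. Hence

$$\|x_k\|\ge\tau_{m+k}/\sqrt2\ge q^{k+1}t/3.\qquad\square$$

## 4 General Algorithms and Complexity Theorem

Let $H_1$ and $H_2$ be separable and infinite-dimensional. Fix $L,C_0,\rho,u_0$ and $\tau>0$. Consider all pairs $(F,x^*)$ that satisfy (2.3) and (2.4) on $H_1$, together with (2.5) and $\|x^*-u_0\|\le\tau$.

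An *algorithm* chooses each $x_k$ as an arbitrary deterministic function of the data $F(x_i),F'(x_i)$, $i<k$. For $N\ge1$ put

$$E_N=\inf_{\text{algorithms}}\ \sup_{(F,x^*)}\|x_N-x^*\|,\qquad Q_N=C_0\rho+L\sqrt\rho\,N^{-1/4}.$$

**Theorem 4.** *(a) If $C_0\le L^2$ and $L^2\rho\le1/120$, then*

$$\frac\tau2\Big(\frac{Q_N}{27}\Big)^N\le E_N\le\tau\,(7Q_N)^N,\qquad N=1,2,\dots$$

*(b) If $L^2\rho\ge12$, then $E_N=\tau$ for all $N$, even when $C_0=0$.*

*Proof. Upper bound in (a).* We select elements of least norm from nested convex sets, as in Haugazeau's method (see [2]). Start with

$$S_0=\{(x,w):\|x-u_0\|\le\tau,\ \|w\|\le\rho\},\qquad(x_0,v_0)=(u_0,0).$$

Suppose that $S_k$ is bounded, closed and convex and contains $(x^*,v)$. After the evaluation at $x_k$, let $S_k(r)$ be the set of $(x,w)\in S_k$ with

$$\|x-u_0-B(x_k)w\|\le C_0\rho r,\qquad\|F'(x_k)^*F(x_k)+B(x_k)(x-x_k)\|\le Kr^2.$$

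Call $(x,w)$ *consistent* if it belongs to $S_k(\|x-x_k\|)$. By (2.4), (2.5) and Lemma 1, the pair $(x^*,v)$ is consistent. Let $r_k$ be the supremum of $\|x-x_k\|$ over consistent pairs. Then $\|x_k-x^*\|\le r_k$ and $r_0\le\tau$.

Put $S_{k+1}=S_k(r_k)$. This set is bounded, closed and convex, and it contains all consistent pairs. By weak compactness we can choose $(x_{k+1},v_{k+1})\in S_{k+1}$ with $\|v_{k+1}\|$ minimal. This defines the algorithm.

If $(h,z)$ is the difference of two elements of $S_{k+1}$, then

$$\|h\|^2=\langle h,h-B(x_k)z\rangle+\langle B(x_k)h,z\rangle\le2C_0\rho r_k\|h\|+2Kr_k^2\|z\|.$$

Since $K\le6L^2$ and $\|z\|\le2\rho$, it follows that

$$\|h\|\le\left(2C_0\rho+\sqrt{2K\|z\|}\right)r_k\le r_k/2. \tag{4.1}$$

Every consistent $x$ thus lies within $r_k/2$ of $x_{k+1}$, and so $r_k\le2\|x_{k+1}-x_k\|$.

For $k\ge1$, both $(x_k,v_k)$ and $(x_{k+1},v_{k+1})$ lie in $S_k$. With $d_k=\|v_{k+1}-v_k\|$, inequality (4.1) at index $k-1$ gives

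$$r_k\le\left(4C_0\rho+7L\sqrt{d_k}\right)r_{k-1}.$$

Minimality of $\|v_k\|$ and convexity give $d_k^2\le\|v_{k+1}\|^2-\|v_k\|^2$. Therefore $\sum d_k^2\le\rho^2$, and $\frac1N\sum_{k=1}^N\sqrt{d_k}\le\sqrt\rho\,N^{-1/4}$. The inequality of arithmetic and geometric means now yields $r_N\le\tau(7Q_N)^N$.

*Proof of (b).* From now on $u_0=0$, and the target space of each example is embedded in $H_2$ by a fixed linear isometry. Write $c=(c_1,c_2)$. For $y\ne0$ define $\Phi_y:H_1\to H_1\oplus\mathbb R$ by

$$\Phi_y(z)=\big(z+(c_1(t)-t)y,\ c_2(t)\|y\|\big),\qquad t=\langle z,y\rangle/\|y\|^2.$$

This map bends the direction $y$ along the hairpin. It is injective, $\Phi_y(y)=0$, and $\Phi_y'^*\Phi_y'=I$. By (3.1), $|c'(t)-c'(s)|^2\le12|t-s|$, so

$$\|(\Phi_y'(z)-\Phi_y'(z'))h\|^2\le12\,|\langle z-z',y\rangle|\,\langle h,y\rangle^2/\|y\|^4. \tag{4.2}$$

Near any point orthogonal to $y$ we have

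$$\Phi_y(z)=(z,\,2a\|y\|), \tag{4.3}$$

which does not depend on the direction of $y$.

Take $F=(\tau/\rho)^{1/2}\Phi_y$ with $\|y\|=\tau$. Then (2.5) holds with $x^*=y$, and (4.2) gives (2.3) when $L^2\rho\ge12$. Run a given algorithm on the affine map $z\mapsto(\tau/\rho)^{1/2}(z,2a\tau)$, and choose $y$ orthogonal to $x_0,\dots,x_N$. By (4.3) the algorithm produces the same points on $F$, so $\|x_N-x^*\|\ge\tau$. The output $x_N=u_0$ shows that $E_N\le\tau$.

*Lower bound in (a).* Fix mutually orthogonal subspaces $V_0,\dots,V_N$ of dimension $N+2$, with orthogonal projections $P_j$. For unit vectors $e_j\in V_j$ put $b_j=e_{j-1}+e_j$. For each of

$$q=\tfrac19L\sqrt\rho\,(N+1)^{-1/4}\qquad\text{and}\qquad q=\tfrac1{16}C_0\rho,$$

we set $\tau_j=q^j\tau/2$ and construct admissible pairs $(F,x^*)$, depending on $e_0,\dots,e_N$, with two properties:

- (i) $\langle x^*,e_N\rangle=\tau_N$.
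- (ii) If $x\perp e_k,\dots,e_N$, then $F(x)$ and $F'(x)$ are determined by $x$ and $e_0,\dots,e_k$.

These properties imply the bound. Given an algorithm, choose successively $e_k\in V_k$ orthogonal to $x_0,\dots,x_k$. By (ii), the data at $x_k$ do not depend on later choices. By (i), $\|x_N-x^*\|\ge q^N\tau/2$. The first value of $q$ is at least $L\sqrt\rho\,N^{-1/4}/11$, so the larger of the two is at least $Q_N/27$.

For the first value of $q$, put $\eta=\rho/\sqrt{N+1}$, $\lambda_j=\tau_j/\eta$ and

$$x^*=\sum_{j=0}^N\tau_je_j,\qquad A_j=\lambda_j^{1/2}\big(q^{1/2}P_{j-1}+P_j\big),\qquad y_j=A_jx^*\quad(1\le j\le N).$$

Let $R$ be a fixed compact operator with kernel $V_0\oplus\dots\oplus V_N$, and define

$$F(x)=\Big(Rx,\ \lambda_0^{1/2}(P_0x-\tau_0e_0),\ \Phi_{y_1}(A_1x),\dots,\Phi_{y_N}(A_Nx)\Big).$$

Then $F(x^*)=0$ and $\|x^*\|\le\tau$. The operator $B$ is constant, compact and injective, and on $V_j$ it is multiplication by a number not less than $\lambda_j$. Hence $x^*=Bv$ with $\|v\|^2\le(N+1)\eta^2=\rho^2$.

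We have $A_j^*y_j=\lambda_j\tau_jb_j$ and $\|y_j\|^2=\lambda_j\tau_j(\tau_{j-1}+\tau_j)$. Also $\sum_j\langle b_j,h\rangle^2\le4\|h\|^2$. For $\|x-x'\|=\delta$, inequality (4.2) therefore gives

$$\|(F'(x)-F'(x'))h\|^2\le12\sqrt2\,\delta\sum_{j=1}^N\frac{\lambda_j\tau_j}{\tau_{j-1}^2}\langle b_j,h\rangle^2\le\frac{68q^2}{\eta}\,\delta\|h\|^2\le L^2\delta\|h\|^2.$$

Property (i) is clear. In the situation of (ii), $A_jx\perp y_j$ for all $j>k$. Since $A_j$ and $\|y_j\|$ do not depend on the choice of the unit vectors, (ii) follows from (4.3).

For the second value of $q$, which is needed only when $C_0>0$, we use a scalar chain function of the usual kind. Let $\psi(0)=0$ and $\psi'(t)=\min\{1,\max\{t,0\}\}$. Put

$$g(x)=\tau_0\langle e_0,x\rangle+\sum_{j=1}^N\tau_j\tau_{j-1}\,\psi\Big(\frac{\langle b_j,x\rangle}{\tau_{j-1}}\Big),\qquad x^*=\tau_0e_0+\sum_{j=1}^N\tau_jb_j,$$

and $F=(g-g(x^*))/\sqrt{\rho\tau_0}$. The gradient $\nabla g$ is bounded by $2\tau_0$ and has Lipschitz constant $4q$. Thus $B=\nabla g\otimes\nabla g/(\rho\tau_0)$ has Lipschitz constant $16q/\rho=C_0$, and

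$$\|F'(x)-F'(x')\|^2\le\frac{4\tau_0\cdot4q\delta}{\rho\tau_0}=C_0\delta\le L^2\delta.$$

Since $\langle b_j,x^*\rangle\ge\tau_{j-1}$, we have $\nabla g(x^*)=x^*$. Moreover $\tau_0\le\|x^*\|\le\tau$, so (2.5) holds with $v=\rho\tau_0x^*/\|x^*\|^2$. Property (i) is clear. Property (ii) holds because $\psi(0)=\psi'(0)=0$ and $g(x^*)$ does not depend on the choice of the unit vectors. □

## 5 Concluding Remarks

The case of constant $B$ separates the method from the problem. For small $L^2\rho$, the best worst-case factor of (2.1) with exact inversion lies between $L\sqrt\rho/50$ and $2\sqrt2\,L\sqrt\rho$. The best algorithm converges superlinearly, but only barely: Theorem 4 gives

$$\log(\tau/E_N)=\tfrac14N\log N+O(N).$$

When $0<C_0\le L^2$ and $L^2\rho\le1/120$, no deterministic algorithm converges superlinearly in the worst case.

The constants have not been optimized. The algorithm in Theorem 4 is optimal in the number of evaluations, and the cost of its auxiliary problems is not counted. We have not treated noisy data, randomized algorithms, or the order of $E_N$ for $C_0>L^2$.
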